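\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\wh}{\widehat}

\title{Deterministic Dimension-independent Sparse Fourier Transform\\ in Time $k^{1.362}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ be a power of two and $N=n^d$. Kapralov, Velingker and Zandieh showed that a signal on $\Z_n^d$ with $k$ nonzero Fourier coefficients can be recovered in time $k^3\poly(\log N)$, whatever the dimension $d$. Bringmann et al.\ lowered the dependence on $k$ to almost quadratic.

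We give a deterministic algorithm that recovers the spectrum to $b$ bits of accuracy with $k^{1.362}\poly(b,\log N)$ bit operations, in every dimension. Its sample positions are explicit and do not depend on the signal. Without fast matrix multiplication the exponent is $1.452$. The main tool is a family of filters that separates any small set of frequencies, although its members are products of few generators. This structure makes it cheap to subtract frequencies that have already been found.

The same decoder can work with only $k^{1+\epsilon}\poly(\log N)$ explicit samples. It then recovers arbitrary complex coefficients exactly in $k^{25/16+\epsilon}\poly(\log N)$ arithmetic operations. If arithmetic and comparisons on numbers of unbounded length have unit cost, it reaches $b$ bits of accuracy in $k^{1+\epsilon}\poly(b,\log N)$ operations.
\end{abstract}

\section{Introduction}

The Fast Fourier Transform computes the spectrum of a signal on $\Z_n^d$ in $O(N\log N)$ operations, where $N=n^d$. It uses no randomness, and its cost is the same in every dimension. When only $k\ll N$ Fourier coefficients are nonzero, one would like to keep both properties while paying roughly $k$ rather than $N$. We study this problem for side lengths $n$ that are powers of two:
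\begin{equation}\label{eq:problem}
\begin{split}
\textbf{Input: }&\text{an integer $k$ and query access to $x:\Z_n^d\to\C$ with $\|\wh x\|_0\le k$,}\\
\textbf{Output: }&\text{the positions and values of the nonzero entries of $\wh x$.}
\end{split}
\end{equation}

Close to linear time in $k$ is known at both ends of the range of dimensions: with randomization for $d=1$~\cite{HIKP12}, and deterministically for $n=2$~\cite{CI17}. In between, methods based on hashing lose a factor exponential in $d$ (see, e.g., \cite{Kap16}). Kapralov, Velingker and Zandieh~\cite{KVZ19} removed this factor and solved~\eqref{eq:problem} in time $O(k^3\log^2k\log^2N)$. Bringmann, Kapralov, Makarov, Nakos, Yagudin and Zandieh~\cite{BKM23} improved the bound to $k^2\,2^{8\sqrt{\log k\log\log N}}\poly(\log N)$. They also gave evidence that the approach cannot be made subquadratic. Our main result goes well below that bound.

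\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every power of two $n$ and every $d$, a deterministic algorithm with nonadaptive samples solves~\eqref{eq:problem} to $b$ bits of accuracy in $k^{1.362}\poly(b,\log N)$ bit operations. If the Fourier coefficients are $b$-bit Gaussian integers, it recovers them exactly.
\end{theorem}

\subsection{Significance of the results and related work}

\paragraph{The quadratic barrier.} A peeling algorithm has to subtract the frequencies it has found from its later measurements. For arbitrary sample positions this is the non-equispaced Fourier transform, which needs almost quadratic time under the Orthogonal Vectors Hypothesis~\cite{BKM23}. Our algorithm also peels, but its measurements are designed so that subtraction is fast for every set of frequencies.

\paragraph{Determinism and adaptivity.} The algorithm of~\cite{KVZ19} is deterministic once it is given a set of Fourier rows with the restricted isometry property, and that set is obtained by the probabilistic method. Moreover, the algorithms of~\cite{KVZ19,BKM23} choose their samples adaptively. Our algorithm computes all its sample positions from $n$, $d$ and $k$, within its stated running time.

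\paragraph{Related work.} For signals that are only approximately sparse, Nakos, Song and Wang~\cite{NSW19} use $O(k\log k\log N)$ random samples in any dimension, with running time near-linear in $N$. Cheraghchi and Lyu~\cite{CL26} recently reached this sample bound with a randomized nonadaptive algorithm that performs $\poly(k,\log N)$ exact operations; given an estimate of the noise, the exponent of $k$ is $7/2$. These algorithms tolerate substantial noise and ours does not. Like the main theorem of~\cite{KVZ19}, our results concern exactly sparse signals. The powers of $\log N$ in our bounds are large, and we have not optimized them.

\section{Overview of results and techniques}\label{sec:overview}

Write $\omega(a_1,a_2,a_3)$ for the exponent of multiplying an $M^{a_1}\times M^{a_2}$ matrix by an $M^{a_2}\times M^{a_3}$ matrix in characteristic zero, and $\omega=\omega(1,1,1)$. All logarithms are binary. Our construction has two parameters, a rational $\phi\in[0,1]$ and $c\in\{3,4\}$. Set
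\begin{equation}\label{eq:exponents}
\begin{aligned}
\sigma&=1+\phi\left(\tfrac32\log3-2\right), &\qquad \alpha&=\tfrac{\phi}{2}\log c,\\
\beta&=1-\phi+\phi\,\frac{(c+1)\log(c+1)-c\log c}{2c}, &
\tau&=\alpha+\omega\left(\tfrac\beta2,\,1-\alpha,\,\tfrac\beta2\right).
\end{aligned}
\end{equation}

\begin{theorem}[Sparse FFT in the bit model]\label{thm:main}
Fix $\phi$, $c$ and $\epsilon>0$. There is a deterministic algorithm that, given a power of two $n$, positive integers $d,k,b$, and access to $x:\Z_n^d\to\C$ with $\|\wh x\|_0\le k$ and $\|\wh x\|_\infty\le2^b$, outputs a $k$-sparse vector within $\ell_1$ distance $2^{-b}$ of $\wh x$. It reads $k^{\sigma+\epsilon}\poly(\log N)$ samples, at positions that depend only on $n,d,k$, and performs $k^{\max(\sigma,\tau)+\epsilon}\poly(b,\log N)$ bit operations.
\end{theorem}

Uzna\'nski~\cite[Corollary 1.2]{Uzn26}, extending the bound $\omega\le9/4$ of~\cite{Ope26}, proved that
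\begin{equation}\label{eq:rect}
\omega(1,\kappa,1)\le1+\kappa+\frac1{4\kappa}\qquad\text{for all }\kappa\ge\tfrac12;
\end{equation}
see also~\cite{ABZ26}. The table lists four instances of Theorem~\ref{thm:main}. The first gives Theorem~\ref{thm:informal}. The second and third do not depend on~\eqref{eq:rect}; the second cuts the matrices into square blocks.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cclll}
$\phi$&$c$&matrix multiplication&$\sigma$&upper bound on $\tau$\\\hline
$23/24$&$3$&\eqref{eq:rect} with $\kappa\approx0.859$&$<1.3618$&$1+\frac\beta2+\frac{\beta^2}{16(1-\alpha)}<1.3615$\\
$1$&$3$&$\omega<2.372$~\cite{VXXZ24}&$<1.378$&$\frac43+(\omega-2)(1-\alpha)<1.411$\\
$1$&$4$&naive&$<1.378$&$1+\beta<1.452$\\
$0$&any&\eqref{eq:rect} with $\kappa=2$&$1$&$25/16$
\end{tabular}
\end{center}

The papers~\cite{KVZ19,BKM23} count exact operations on complex numbers, with $n$th roots of unity available. In that model we prove the following.

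\begin{theorem}[Sparse FFT with exact arithmetic]\label{thm:exact}
Fix $\epsilon>0$. There is an explicit set of $k^{1+\epsilon}\poly(\log N)$ sample positions from which every $x$ with $\|\wh x\|_0\le k$ can be recovered deterministically in each of the following senses.
\begin{enumerate}
\item[(a)] The vector $\wh x$ is computed exactly, with no assumption on its values, by $k^{25/16+\epsilon}\poly(\log N)$ arithmetic operations and zero tests.
\item[(b)] If $\|\wh x\|_\infty\le2^b$, then $\wh x$ is computed with $\ell_1$ error at most $2^{-b}$ by $k^{1+\epsilon}\poly(b,\log N)$ arithmetic operations and comparisons of real numbers.
\end{enumerate}
\end{theorem}

Part (a) improves~\cite{KVZ19,BKM23} under their own hypotheses. Part (b) is optimal in $k$ up to the $\epsilon$, but it packs more than $k$ bits into a single number, so it gives no comparable bound on bit complexity. For this reason we regard Theorem~\ref{thm:main} as the main result.

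\paragraph{The obstacle.} Let $d=j$. Suppose the spectrum consists of the $2^j$ frequencies in $\{0,n/2\}^j$ and of $2^j$ arbitrary frequencies that we have already found. To resolve the first group, the samples must meet every residue class modulo $2$. The natural choice is the cube $\{0,1\}^j$, on which the known part must then be evaluated.

This evaluation appears to be hard. Given a graph on $2j$ vertices, the generating polynomial of its cut sizes, at an $n$th root of unity, is a weighted sum of the values on $\{0,1\}^j$ of a $2^j$-sparse signal. (Partitions of one half of the vertices index the samples, and partitions of the other half index the frequencies.) An evaluation exponent below $3/2$ would therefore beat Williams' algorithm for \textsc{Max-Cut}~\cite{Wil05} run with the exponent $9/4$.

\paragraph{Filters with few generators.} We take more samples in order to avoid evaluating on the cube. Let $Z_1,\dots,Z_j$ be the unit shifts in the time domain, let $h=j/2$, and let $\lambda_1,\dots,\lambda_h$ be generic linear combinations of the shifts. Our filters are the monomials of degree at most $h$ in the $\lambda_i$. There are $\binom{2h}{h}\approx2^j$ of them, and together they read $\binom{3h}{h}\le2^{1.378j}$ samples. We show that $\poly(j)$ such systems resolve the cube of frequencies (Lemma~\ref{lem:cube}). The parameter $\phi$ is the fraction of the coordinates that we treat in this way.

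\paragraph{Accessing the residual.} For these filters, subtraction is the transpose of multipoint evaluation of a polynomial in only $j/2$ variables. With so few variables, the known methods for multipoint evaluation give a large saving (Section~\ref{sec:eval}). We use the repeated Chinese remaindering of Kedlaya and Umans~\cite{KU11}, which~\cite{GHHKS23} applied to numerical inputs. We use the Kakeya sets of Bj\"orklund, Kaski and Williams~\cite{BKW19} together with derivatives, as do Bhargava, Ghosh, Guo, Kumar and Umans~\cite{BGGKU22}. We batch points by matrix multiplication, as do N\"usken and Ziegler~\cite{NZ04}.

\paragraph{Decoding.} For $K\approx k^{1/R}$, with $R$ a large constant, we build one explicit family $\W$ of about $K$ filters that separates any $2K$ nodes on a level of the FFT tree. We measure $x$ with all products of $R+2$ members of $\W$. The decoder walks down the tree and tries to recover each subtree recursively, with a sparsity budget that is $K$ times smaller. Fewer than $K$ nodes on a level can exceed this budget, so $\W$ can always separate their children. The tree comes from~\cite{KVZ19}, and recursion with reduced budgets from~\cite{BKM23}.

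\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:filters} constructs $\W$, and Section~\ref{sec:eval} shows how to apply its powers to a sparse vector. Section~\ref{sec:decode} gives the decoder and proves Theorems~\ref{thm:main} and~\ref{thm:exact}. Two routine proofs are in Appendix~\ref{app}.

\section{Preliminaries and notation}\label{sec:prelim}

Let $G=\Z_n^d$ and $L=\log N$. We may assume $L\ge2$ and $2\le k\le N$. Put $\chi_f(t)=e^{2\pi i\langle f,t\rangle/n}$, so that $x=\sum_fy_f\chi_f$ with $y=\wh x/N$. In the bit model, a query specifies $t$ and $B$ and returns $x_t$ with error at most $2^{-B}$.

\begin{definition}[Filters and measurements]
A \emph{filter} is an element $w=\sum_tw_t[t]$ of the group ring of $G$, where $[t][t']=[t+t']$. Its \emph{response} at $f$ is $w(f)=\sum_tw_t\chi_f(t)$. A \emph{family} $\W$ is a finite list of filters with integer coefficients, and $\supp\W$ is the union of their supports. The product $\W\W'$ is the list of all $ww'$, indexed by pairs. For a vector $y$, the \emph{measurement vector} $\W y$ has entries $\sum_fy_fw(f)$, $w\in\W$.
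\end{definition}

Responses are multiplicative, and $\sum_fy_fw(f)=\sum_tw_tx_t$ when $x=\sum_fy_f\chi_f$. We set $\W^0=\{[0]\}$.

\begin{definition}[The tree]
Fix subgroups $\{0\}=H_0\subset H_1\subset\dots\subset H_L=G$, each of index two in the next, by adjoining $\frac n2e_1,\frac n4e_1,\dots,e_1,\frac n2e_2,\dots,e_d$ in turn. A \emph{node} at depth $l$ is a character of $H_l$, and its parent is its restriction to $H_{l-1}$. The leaves are the frequencies. For a node $u$ or a set of nodes $U$, we write $y_u$ or $y_U$ for the restriction of $y$ to the leaves below it.
\end{definition}

If $w$ is supported on $H_l$, then $w(f)$ depends only on the ancestor $u$ of $f$ at depth $l$, and we denote it by $w(u)$. The \emph{cost} of a linear combination is the $\ell_1$ norm of its coefficients.

\begin{definition}[Interpolating family]
Let $U$ be a set of nodes at depth $l$. A family \emph{isolates} $u$ in $U$ at cost $\Lambda$ if some linear combination of its members supported on $H_l$, of cost at most $\Lambda$, has response $1$ at $u$ and $0$ on $U\setminus\{u\}$. It \emph{interpolates} $U$ at cost $\Lambda$ if this holds for every $u\in U$.
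\end{definition}

\begin{claim}\label{cl:peel}
Let $U=\{u_1,\dots,u_q\}$. Suppose that all members of a family have $\ell_1$ norm at most $\Lambda$, and that the family isolates each $u_i$ in $\{u_i,\dots,u_q\}$ at cost $\Lambda$. Then it interpolates $U$ at cost $\Lambda(1+\Lambda^2)^q$.
\end{claim}
\begin{proof}
Let $w_i$ be the $i$th combination and put $w_i'=w_i-\sum_{i'<i}w_i(u_{i'})w'_{i'}$. By induction, $w'_i$ isolates $u_i$ in $U$ at cost $\Lambda(1+\Lambda^2)^{i-1}$.
\end{proof}

We use two standard facts. First, the $s$th Kronecker power of an $a\times a'$ matrix can be applied to a vector in $O(s\max(a,a')^{s+1})$ operations, one factor at a time (Yates' algorithm). Second, matrix multiplication exponents are the same over $\Q$ and $\C$. A fixed rational bilinear algorithm, applied recursively, adds only logarithmically many bits to the entries, so these exponents also govern the bit complexity of multiplying integer matrices.

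\paragraph{Constants.} Fix a small rational $\delta\in(0,1/3)$. The constant in $O(\delta)$ is always absolute. Until the last step of Section~\ref{sec:proofs}, all other hidden constants, including the degrees in $\poly(\cdot)$, may depend on $\delta$ and $\phi$ but not on the recursion parameters $s$ and $R$. For an integer $K$ with $2\le K\le N$, we write $X\lesssim Y$ for $X\le Y\cdot K^{O(\delta)}L^{O(1)}$.

\section{Interpolating filters with few generators}\label{sec:filters}

\begin{definition}[Piece]
A \emph{$(g,h)$-piece} is a sublist of a list of the form
\[
\left(\theta_a\lambda_1^{e_1}\cdots\lambda_h^{e_h}\ :\ 1\le a\le2^g,\ e\in\Z_{\ge0}^h,\ |e|\le h\right),
\]
where $|e|=\sum_ie_i$, each $\theta_a$ is a point mass $[t]$, and the \emph{generators} $\lambda_i$ are filters with integer coefficients. We use the same term for Laurent polynomials, with monomials as the $\theta_a$.
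\end{definition}

A $(g,h)$-piece has at most $2^{g+2h}$ members and remains a piece if $g$ or $h$ is increased. The product of a $(g,h)$-piece and a $(g',h')$-piece is a $(g+g',h+h')$-piece.

\subsection{Two gadgets of constant size}

\begin{lemma}[Cube gadget]\label{lem:cube}
Let $j=g+2h\ge1$. There are a list $\mathcal C\subset\Z[Z_1,\dots,Z_j]$ and a number $\Lambda_0\ge1$ such that:
\begin{enumerate}
\item $\mathcal C$ is a union of $O(j^3)$ $(g,h)$-pieces, each involving at most $2^g(27/4)^h$ monomials;
\item for every $\rho\in\C^j$ with $|\rho_1|=\dots=|\rho_j|=1$, some linear combination of $\mathcal C$ of cost at most $\Lambda_0$ equals $1$ at $\rho$ and $0$ at all other points $(\pm\rho_1,\dots,\pm\rho_j)$.
\end{enumerate}
\end{lemma}

Step 1 below is a known fact from zonotopal algebra~\cite{PSS99,HR11}. We include a proof, which uses the interpolation argument of Chung and Yao~\cite{CY77}.

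\begin{proof}
For $h=0$ the multilinear monomials suffice. For $h\ge1$ it is enough to treat $g=0$ and then multiply by the multilinear monomials in $g$ further variables. So let $j=2h$ and $E=\{\pm1\}^{2h}$.

\emph{Step 1: one piece has large rank.} Let $A$ be a real $h\times2h$ matrix with columns $a_i$, any $h$ of which are independent. We claim that no nonzero polynomial $F$ of degree $q\le h$ vanishes at all points $A\varepsilon$, $\varepsilon\in E$.

Suppose that $F$ does. For $|I|=q$, the average of $F(A\varepsilon)\prod_{i\in I}\varepsilon_i$ over $E$ is the coefficient of $\prod_{i\in I}Z_i$ in $F(AZ)$. This coefficient is the derivative $(\prod_{i\in I}\partial_{a_i})F$, which therefore vanishes. Now consider only the sets $I\subseteq\{1,\dots,q+h-1\}$. For each of them choose $\xi_I\ne0$ orthogonal to the $h-1$ columns in this range that lie outside $I$. The form $\prod_{i\in I'}\langle a_i,\xi\rangle$ is nonzero at $\xi=\xi_I$ exactly when $I'=I$. Hence these $\binom{q+h-1}{q}$ forms are independent, and so they span all forms of degree $q$. It follows that all derivatives of $F$ of order $q$ vanish, a contradiction.

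Thus the functions $\varepsilon\mapsto(A\varepsilon)^e$, $|e|\le h$, span a space $V\subseteq\C^E$ of dimension $\binom{2h}h\ge4^h/(2h+1)$.

\emph{Step 2: a few pieces have full rank.} For $a\in\{0,1\}^{2h}$ and $\varepsilon'\in E$, define the unitary map $(T\varphi)(\varepsilon)=\varepsilon^a\varphi(\varepsilon'\varepsilon)$. Let $\Pi$ be the orthogonal projection onto $V$. The average of $T\Pi T^*$ is $4^{-h}\dim V$ times the identity, because averaging over $a$ removes the off-diagonal entries and averaging over $\varepsilon'$ equalizes the diagonal. So for every subspace $Y$, with projection $\Pi_Y$, some $T$ has $\tr(\Pi_YT\Pi T^*)\ge\dim Y/(2h+1)$. The rank of a contraction is at least the modulus of its trace, which gives
\[
\dim\left(Y\cap(TV)^\perp\right)\le\left(1-\tfrac1{2h+1}\right)\dim Y.
\]
Starting from $Y=\C^E$ and iterating, we find $M=O(h^2)$ spaces $TV$ that span $\C^E$. In other words, there are exponents $a^{(1)},\dots,a^{(M)}$ and matrices $A_1,\dots,A_M$ such that the functions $\varepsilon^{a^{(i)}}(A_i\varepsilon)^e$ span $\C^E$.

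\emph{Step 3: all $\rho$ at once.} Keep the exponents and regard $\mathbf A=(A_1,\dots,A_M)$ as a tuple of $P$ variables. By Step 2, some maximal minor of the matrix of values of these functions is a nonzero homogeneous polynomial $\Phi\in\Z[\mathbf A]$. The polynomials $Z^{a^{(i)}}(A_iZ)^e$ span all functions on $\rho E$ whenever $\Phi(\mathbf A\diag\rho)\ne0$.

Take $2h+1$ real tuples $\mathbf A$ whose entries are jointly algebraically independent over $\Q$. If $\Phi(\mathbf A\diag\rho)$ vanished for all of them at some $\rho$ in the torus, each tuple would satisfy a nonzero polynomial over $\Q(\rho)$. The field generated by $\rho$ and all the entries would then have transcendence degree at most $2h+(2h+1)(P-1)<(2h+1)P$, which is impossible. So every $\rho$ has a good tuple. The torus is compact, so this remains true for close enough rational approximations of the tuples, and we may clear denominators. Let $\mathcal C$ be the union of the resulting $(2h+1)M$ pieces.

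The interpolating combination of least Euclidean norm is continuous in $\rho$, so its cost is bounded. Each piece involves at most $\binom{3h}h\le(27/4)^h$ monomials.
\end{proof}

Arithmetic progressions can be put in the same form. The proof is in Appendix~\ref{app}.

\begin{lemma}[Power gadget]\label{lem:power}
For $j=g+2h\ge1$, the list $1,Z,\dots,Z^{2^j-1}$ is a union of $O(j^3)$ $(g,h)$-pieces.
\end{lemma}

From now on $g,h$ and $j=g+2h$ are constants, chosen so that $2h=\phi j$, $j\ge1/\delta$, and both lemmas use at most $2^{\delta j}$ pieces. The two lists are finite objects that depend only on $\phi$ and $\delta$, and they are part of the description of the algorithm.

A \emph{gadget} is a family obtained from either list by substituting point masses for the variables. A \emph{block of order $m$} is a product of at most $m$ gadgets. Since $2^g(27/4)^h=2^{\sigma j}\ge2^j$,
\begin{equation}\label{eq:block}
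\begin{gathered}
\text{a block of order $m$ is a union of at most $2^{\delta jm}$ $(gm,hm)$-pieces,}\\
\text{and its support has at most $2^{(\sigma+\delta)jm}$ points.}
\end{gathered}
\end{equation}
Its generators have $\ell_1$ norm $O(1)$, and its members have $\ell_1$ norm $2^{O(m)}$.

\subsection{Interpolating one set with a short seed}

We need a standard type of hash family, constructed in Appendix~\ref{app}.

\begin{lemma}\label{lem:hash}
Let $Q\ge2$ be a power of two and $r,r'\ge1$. There is a set of at most $2^{r'}Q^{r+r'}$ seeds with the following property. From a seed and at most $L$ generators of a subgroup $H\subseteq G$, one can compute $v_1,\dots,v_r\in H$ in time $\poly(2^{r'},Q,r,L)$, so that for every character $\psi$ of $H$ of order at least $Q$, and every $i\le r$,
\[
\Pr_{\mathrm{seed}}\left[\psi(v_1)=\dots=\psi(v_i)=1\right]\le Q^{-i}+L2^{-r'}.
\]
\end{lemma}

In the next lemma, power gadgets separate nodes whose ratio has large order, and cube gadgets separate the rest.

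\begin{lemma}\label{lem:local}
There are constants $C\ge1$ and $J_0$ such that for every integer $J\ge J_0$ there are a seed set $\Xi$ with $|\Xi|\le(JL)^C$ and families $\V_{l,\xi}$, for $0\le l\le L$ and $\xi\in\Xi$, with the following properties.
\begin{enumerate}
\item $\V_{l,\xi}$ is supported on $H_l$, is computable in time $\poly(J,L)$, and is a union of $O(J^{2\delta})$ blocks of order $(1+2\delta)(\log J)/j+O(1)$.
\item Every set $U$ of at most $J$ nodes at depth $l$ is interpolated by $\V_{l,\xi}$ at cost $2^{\poly(J,L)}$ for all but a $1/J$ fraction of the seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H_l$ and set
\[
\mu=\frac{\log J}{j},\quad \ell=\Big\lceil\frac{4j}\delta\Big\rceil,\quad r=\lceil\delta\mu\rceil,\quad m_0=\Big\lceil\frac{\delta\mu}\ell\Big\rceil,\quad T=\Big\lceil\frac{4\ell}\delta\Big\rceil,\quad m^*=\lceil(1+2\delta)\mu\rceil+2\ell+1.
\]
Here $\ell$ and $T$ are constants, and $2^{-\ell r}\le J^{-4}$.

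\emph{Construction.} A seed consists of $T+1$ independent seeds of Lemma~\ref{lem:hash}, all with $r'=\lceil\log(LJ^4)\rceil$. The first uses $Q=2^\ell$ and gives $v_1,\dots,v_r\in H$. Each of the others uses $Q=2$ and gives, for every $0\le e<\ell$, a sequence of $jm^*$ elements of $2^eH$. The number of seeds is $\poly(J,L)$.

We form a block for every tuple $(m_1,\dots,m_{r+\ell})$ of nonnegative integers with sum at most $m^*$ and every choice of one of the $T$ sequences for each $e$. The block is the product of the following factors.
\begin{itemize}
\item For $i\le r$, the family $\{[tv_i]:0\le t<2^{jm_i}\}$. It is a product of $m_i$ power gadgets.
\item For $i=r+\ell-e$ with $0\le e<\ell$, the product of $m_i$ cube gadgets on the first $jm_i$ elements of the sequence chosen for $e$, taken $j$ at a time.
\end{itemize}
Let $\V_{l,\xi}$ be the union of these blocks. There are at most $T^\ell2^{m^*+r+\ell}=O(2^{2\mu})=O(J^{2\delta})$ of them, which proves the first property.

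\emph{Isolating one node.} Except with probability $2J^{-2}$ over the first seed, any two nodes of $U$ that agree on $v_1,\dots,v_r$ have a ratio of order less than $2^\ell$, and hence agree on $2^\ell H$. Fix such a first seed.

Let $U_0\subseteq U$ be nonempty. For $i=1,\dots,r+\ell$, partition $U_{i-1}$ into classes. For $i\le r$ we partition by the value at $v_i$, and for $i=r+\ell-e$ by the restriction to $2^eH$. Let $k_i$ be the number of classes and $U_i$ a smallest class, with ties broken in a fixed way. Then $U_{r+\ell}$ is a single node $u$, and $\prod_ik_i\le J$. Let $m_i=\lceil(\log k_i)/j\rceil$ for $i\le r$, and $m_i=\lceil(\log k_i)/j\rceil+m_0$ for $i>r$. These numbers sum to at most $\mu+r+\ell+\ell m_0\le m^*$. To isolate $u$ in $U_0$, it suffices to find in the span of the $i$th factor a filter with response $1$ on $U_i$ and $0$ on $U_{i-1}\setminus U_i$.

For $i\le r$, take the Lagrange polynomial of degree $k_i-1<2^{jm_i}$ in $[v_i]$. Distinct $n$th roots of unity are at least $4/n$ apart, so its cost is at most $n^J$.

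For $i=r+\ell-e$, all nodes of $U_{i-1}$ agree on $2^{e+1}H$. Hence $u'(v)=\pm u(v)$ for all $u'\in U_{i-1}$ and $v\in2^eH$. By Lemma~\ref{lem:cube}, the $i$th factor has a combination of cost at most $\Lambda_0^{m_i}$ whose response on $U_{i-1}$ is $1$ at the nodes that agree with $u$ on all $jm_i$ elements, and $0$ at the others. This is the required filter unless another class agrees with $u$ on these elements. For one sequence, that has probability at most $k_i(2^{-jm_i}+J^{-4})\le2J^{-\delta/\ell}$. All $T$ sequences fail with probability at most $2^TJ^{-4}$.

\emph{Isolating all nodes.} Start with $U_0=U$, remove the node $u$ just found, and repeat. The sets that arise depend only on $U$ and the first seed. The total failure probability is therefore at most $2J^{-2}+J\ell2^TJ^{-4}$, which is at most $1/J$ for large $J$. If nothing fails, Claim~\ref{cl:peel} gives the second property.
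\end{proof}

\subsection{Putting it together}

Taking the union over all seeds with $J=2K$ would cost a large power of $K$. We instead take $J$ to be a small power of $K$ and use one seed at every step of a path down the tree.

\begin{lemma}[Universal interpolating family]\label{lem:universal}
One can construct deterministically, in time $\poly(K,L)$, a family $\W$ containing $[0]$ such that:
\begin{enumerate}
\item $\W$ interpolates every set of at most $2K$ nodes of equal depth, at cost $2^{\poly(K,L)}$;
\item $\W$ is a union of $\lesssim1$ $(g_1,h_1)$-pieces, where $2^{g_1}\lesssim K^{1-\phi}$, $4^{h_1}\lesssim K^\phi$, and all generators have $\ell_1$ norm $O(1)$;
\item $|\W|\lesssim K$ and $|\supp\W|\lesssim K^\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the least integer that is at least $\max(J_0,\,4C/\delta+2,\,K^{\delta/C})$, and let
\[
q=\left\lfloor\frac{\log(2K)}{\log(J/2)}\right\rfloor+1.
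\]
Then $q\le4C/\delta+1<J$, $J^C=O(K^\delta)$, and $J^q\le2^qJK=O(K^{1+\delta})$. Let $\W$ be the union of the products $\V_{l_1,\xi}\cdots\V_{l_{q'},\xi}$ over all $\xi\in\Xi$, all $0\le q'\le q$ and all depths $l_1,\dots,l_{q'}$.

The number of blocks in $\W$ is at most $(JL)^CL^{O(1)}J^{2\delta q}\lesssim1$. Their order is $m=(1+2\delta)(\log J^q)/j+O(1)$, so $2^{jm}\lesssim K$. Properties 2 and 3 follow from~\eqref{eq:block}, with $g_1=gm$ and $h_1=hm$.

For property 1, by Claim~\ref{cl:peel} it suffices to isolate some node in any nonempty set $U_0$ of at most $2K$ nodes at depth $l$. Given $U_{i-1}$, let $l_i\le l$ be the first depth at which it has at least $J/2$ ancestors, or $l_i=l$ if there is no such depth. Let $A_i$ be the set of its ancestors at depth $l_i$. The tree is binary, so $|A_i|\le J$. Choose $u_i\in A_i$ with the fewest descendants in $U_{i-1}$, and let $U_i$ be the set of these descendants. Stop when $l_i=l$, at which point $U_i$ is a single node. Every earlier step divides the size by at least $J/2$, so there are at most $q$ steps.

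The sets $A_i$ do not depend on any seed, and $q<J$. So there is one seed $\xi$ such that $\V_{l_i,\xi}$ interpolates $A_i$ for every $i$. The product of the filters isolating $u_i$ in $A_i$ isolates the final node in $U_0$, at cost $2^{\poly(K,L)}$.
\end{proof}

Let $U$ be a set of at most $2K$ nodes at depth $l$. For $u\in U$, let $a_u\in\C^{\W}$ be the coefficient vector of least Euclidean norm that isolates $u$ in $U$. Fix a power of two $\Lambda=2^{\poly(K,L)}$, $\Lambda\ge8K$, that bounds $\|a_u\|_1$ for all such $u,U$ and bounds $\|w\|_1$ for all $w\in\W$. Write $a_u\cdot\mm$ for the contraction of $a_u$ with the first index of an array $\mm$. Then
\begin{equation}\label{eq:split}
\|\W^sy\|_\infty\le\Lambda^s\|y\|_1,\qquad a_u\cdot\W^sy_U=\W^{s-1}y_u .
\end{equation}
The vectors $a_u$ are the columns of $F^*(FF^*)^{-1}$, where $F=(w(u))_{u,w}$ and $w$ ranges over the members supported on $H_l$. The least singular value of $F$ is at least $1/(\sqrt{2K}\Lambda)$. So the $a_u$ can be computed exactly in $\poly(K,L)$ arithmetic operations, or to $B$ bits in $\poly(K,L,B)$ bit operations.

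\section{Computing the measurements of a sparse vector}\label{sec:eval}

This section shows how to compute $\W^sz$ for an explicitly given sparse vector $z$. For $\lambda=(\lambda_0,\dots,\lambda_{h_1})$, let $\nu(\lambda)$ be the vector of all monomials of degree exactly $h_1$ in $\lambda$. Over a small prime field, $\nu(\lambda)$ always lies in the sum of a few low-dimensional spaces from a fixed collection. The lemma below is the Kakeya argument of~\cite{BKW19,BGGKU22}, with the parameters we need.

\begin{lemma}\label{lem:curve}
Let $p>(h_1+1)^2$ be a prime with $p\equiv1\pmod c$. There are matrices $M_\zeta$ over $\F_p$, indexed by a set $X$ of size at most $c^{h_1+2}$ and each with at most $2\left((c+1)^{c+1}/c^c\right)^{h_1/c}$ columns, such that for every $\lambda\in\F_p^{h_1+1}$ the vector $\nu(\lambda)$ is a sum of at most $p$ terms $M_\zeta v$. The matrices, and the terms for a given $\lambda$, are computable in time $\poly(p,2^{h_1})$.
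\end{lemma}

\begin{proof}
Let $a=(p-1)/c$ and define a curve $\gamma(Y)$ by $\gamma_i(Y)=((Y+\lambda_i)^a-Y^a)/a$. Each $\gamma_i$ has degree at most $a-1$, and its coefficient of $Y^{a-1}$ is $\lambda_i$. So for a monomial $F$ of degree $h_1$, the polynomial $F(\gamma(Y))$ has degree at most $h_1(a-1)$, and its coefficient in that degree is $F(\lambda)$.

Call $t\in\F_p$ \emph{good} if $t\notin\{0,-\lambda_0,\dots,-\lambda_{h_1}\}$. For good $t$, the point $\gamma(t)$ lies in
\[
X=\left\{\big((\rho_i-\rho)/a\big)_{0\le i\le h_1}\ :\ \rho^c=\rho_0^c=\dots=\rho_{h_1}^c=1\right\}.
\]
Let $\mu=\lfloor h_1/c\rfloor+1\ge(h_1+1)/c$. There are at least $p-h_1-2>0$ good points, and
\[
\mu(p-h_1-2)\ge\frac{(h_1+1)(p-1)-(h_1+1)^2}{c}\ge h_1a .
\]
The left side therefore exceeds $h_1(a-1)$. By Hermite interpolation there are linear forms $\ell_t$, independent of $F$, such that $F(\lambda)=\sum_{t\text{ good}}\ell_t(F(\gamma(Y)))$ and $\ell_t$ vanishes on multiples of $(Y-t)^\mu$.

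Expand $F$ around $\zeta=\gamma(t)$ as $F(\gamma(Y))=\sum_eF^{(e)}(\zeta)(\gamma(Y)-\zeta)^e$, where $F^{(e)}$ are the Hasse derivatives. The form $\ell_t$ kills the terms with $|e|\ge\mu$. So we may take
\[
M_\zeta=\big(F^{(e)}(\zeta)\big)_{F,\,|e|<\mu},\qquad v=\big(\ell_t((\gamma(Y)-\zeta)^e)\big)_{|e|<\mu}.
\]
The number of columns is $\binom{h_1+\mu}{h_1+1}\le2\binom{h_1+\mu-1}{h_1}\le2(c+1)^{h_1/c}(1+1/c)^{h_1}$, as claimed.
\end{proof}

\begin{lemma}[Evaluation]\label{lem:eval}
Let $s\ge1$ and $B\ge2$, and let $z$ be a $K^s$-sparse vector whose entries have $B$ bits before and after the binary point. Then $\W^sz$ can be computed deterministically, with entrywise error at most $2^{-B}$, in
\[
K^{(\tau+O(\delta))s}\,(sL\log B)^{O(s)}\,\poly(K,B)
\]
bit operations.
\end{lemma}

\begin{proof}
The family $\W^s$ is a union of $K^{O(\delta)s}L^{O(s)}$ products of $s$ pieces, and we treat each product separately. For the $i$th piece, let $\theta^{(i)}(f)\in\C^{2^{g_1}}$ list the responses of its point masses. Let $\lambda^{(i)}(f)\in\C^{h_1+1}$ list the number $1$ and the responses of its generators. It suffices to compute
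\begin{equation}\label{eq:target}
\sum_fz_f\bigotimes_{i=1}^s\left(\theta^{(i)}(f)\otimes\nu(\lambda^{(i)}(f))\right).
\end{equation}
We now regard the $z_f$ and the entries of $\theta^{(i)}(f)$ and $\lambda^{(i)}(f)$ as arbitrary inputs. Each entry of~\eqref{eq:target} is a sum of at most $K^s$ products of exactly $D=1+s(h_1+1)=O(sL)$ inputs.

\emph{Reduction to small primes.} The inputs other than $z_f$ have modulus $O(1)$. Rounding the inputs to $B'=O(B+sL)$ bits therefore changes~\eqref{eq:target} by at most $2^{-B-1}$. After scaling by $2^{B'}$ the inputs are Gaussian integers, and the outputs have $O(DB')$ bits. By the prime number theorem for progressions, the outputs are determined by their images under the two homomorphisms $\Z[i]\to\F_{p'}$ for all primes $p'\equiv1\pmod4$ up to $O(DB')$.

For each such homomorphism, lift the images of the inputs to $\{0,\dots,p'-1\}$. The outputs become integers in $[0,K^s(p')^D]$. They are determined by their residues modulo the primes $p\equiv1\pmod c$ with $(h_1+1)^2<p\le\poly(sL\log B)$. It thus suffices to compute~\eqref{eq:target} over $\F_p$ for such $p$, a total of $\poly(s,L,B)$ times.

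\emph{Computation over $\F_p$.} Let $M'_\zeta=I_{2^{g_1}}\otimes M_\zeta$, and let $E$ be its number of columns. Lemmas~\ref{lem:universal} and~\ref{lem:curve} and the definitions~\eqref{eq:exponents} give $|X|\lesssim K^\alpha$ and $E\lesssim K^\beta$. Apply Lemma~\ref{lem:curve} to every $\lambda^{(i)}(f)$ and expand. Then~\eqref{eq:target} becomes
\begin{equation}\label{eq:cells}
\sum_{\zeta\in X^s}\left(M'_{\zeta_1}\otimes\dots\otimes M'_{\zeta_s}\right)S_\zeta ,
\end{equation}
where each $S_\zeta$ is a sum of explicit tensors $v_1\otimes\dots\otimes v_s$ with $v_i\in\F_p^E$. There are at most $p^sK^s$ such tensors in total.

Sort the tensors by $\zeta$, and cut each list into batches of size $\lceil K^{(1-\alpha)s}\rceil$, the last of which may be smaller. There are at most $|X|^s+p^sK^{\alpha s}$ batches. The sum of a batch is a matrix product. The columns of the first matrix are the vectors $v_1\otimes\dots\otimes v_{\lceil s/2\rceil}$, and the rows of the second are the products of the remaining factors. The outer dimensions are at most $E^{\lceil s/2\rceil}$, so forming and multiplying the matrices costs
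\[
K^{(\omega(\beta/2,\,1-\alpha,\,\beta/2)+O(\delta))s}L^{O(s)}\poly(K,p)
\]
per batch. Summed over the batches, this is within the stated bound.

Finally,~\eqref{eq:cells} is the $s$th Kronecker power of the matrix $[M'_\zeta]_{\zeta\in X}$ applied to the array of all $S_\zeta$. This matrix has $\lesssim K$ rows and $\lesssim K^{\alpha+\beta}$ columns. Since $\tau\ge\max(1,\alpha+\beta)$, Yates' algorithm is also within the bound.
\end{proof}

\begin{lemma}[Evaluation with exact arithmetic]\label{lem:evalexact}
Let $z$ be $K^s$-sparse.
\begin{enumerate}
\item[(a)] $\W^sz$ can be computed exactly in $K^{(\omega(1/2,1,1/2)+O(\delta))s}L^{O(s)}\poly(K)$ arithmetic operations.
\item[(b)] The task of Lemma~\ref{lem:eval} takes $K^{(1+O(\delta))s}L^{O(s)}\poly(K,B)$ arithmetic operations and comparisons.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=|\W|\lesssim K$ and $v_f=(w(f))_{w\in\W}$, so that $\W^sz=\sum_fz_fv_f^{\otimes s}$. For (a), compute this sum as a single batch over $\C$.

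For (b) we use Kronecker substitution. Round and scale as above, so that the inputs and outputs are Gaussian integers of $\poly(s,L,B)$ bits. Let $M=2^{\poly(s,L,B)}$ be a power of two greater than twice the modulus of every output. Compute
\[
\sum_fz_f\prod_{i=0}^{s-1}\ \sum_{e=0}^{W-1}v_{f,e}\,M^{eW^i},
\]
obtaining the powers by repeated squaring. The outputs are the coefficients of the $W^s$ distinct powers of $M$ in this expression. Add $M/2$ to each base-$M$ digit of its real and imaginary parts, which puts all digits in $[0,M)$. The digits can now be read from the top, one bit per comparison, in $O(W^s\log M)$ operations.
\end{proof}

\section{Sparse FFT for worst-case signals}\label{sec:decode}

We first show that the measurements $\W^s$ detect every $K^s$-sparse vector. This takes the place of the restricted isometry property.

\begin{lemma}[Zero test]\label{lem:zero}
Let $\kappa_0=1$ and $\kappa_s=(\Lambda^{s+2}\kappa_{s-1})^L$. Every $K^s$-sparse $y$ satisfies $\|y\|_1\le\kappa_s\|\W^sy\|_\infty$.
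\end{lemma}

\begin{proof}
The case $s=0$ is clear. For $s\ge1$, call a node \emph{heavy} if it is the root or has more than $K^{s-1}$ elements of $\supp y$ below it. Each depth has at most $K$ heavy nodes, and no leaf is heavy. Let $y^{(l)}$ be the part of $y$ below the heavy nodes at depth $l$, and let $\eta_l=\|\W^sy^{(l)}\|_\infty$. Thus $y^{(0)}=y$ and $y^{(L)}=0$.

The heavy nodes at depth $l-1$ have at most $2K$ children. For each child $u$ that is not heavy,~\eqref{eq:split} and induction give $\|y_u\|_1\le\kappa_{s-1}\Lambda\eta_{l-1}$. With $A=\Lambda^{s+2}\kappa_{s-1}$ we get
\[
\|y^{(l-1)}-y^{(l)}\|_1\le2K\kappa_{s-1}\Lambda\eta_{l-1}\le(A-1)\eta_{l-1},\qquad
\eta_l\le(1+2K\kappa_{s-1}\Lambda^{s+1})\eta_{l-1}\le A\eta_{l-1}.
\]
Summing over $l$ gives $\|y\|_1\le A^L\eta_0$.
\end{proof}

Fix an integer $R\ge1$ and put
\[
\Omega=\max(\Lambda^{R+4},\kappa_{R+1}),\qquad\Gamma_{-1}=1,\qquad\Gamma_s=2(\Omega^4\Gamma_{s-1})^L .
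\]
These numbers serve only to control rounding errors, and $\log\Gamma_R\le L^{O(R)}\poly(K)$. With exact arithmetic one can take $\eta=0$ in Algorithm~\ref{alg}, and its test becomes a test for equality.

\begin{algorithm}[ht]
\caption{Recovering a $K^s$-sparse vector from the measurements $\W^{s+2}$}\label{alg}
\begin{algorithmic}[1]
\Procedure{Decode}{$s,\mm,\eta$}
\If{$s=-1$} \Return $0$ \EndIf
\State $U\gets\{\text{root}\}$, $z\gets0$
\For{$l=1$ to $L$}
  \State $U\gets$ the set of children of the nodes in $U$
  \If{$|U|>2K$} \Return $0$ \EndIf
  \State $\mm_u\gets a_u\cdot(\mm-\W^{s+2}z)$ for all $u\in U$ \Comment{$a_u$ isolates $u$ in $U$}
  \For{$u\in U$}
    \If{$l<L$}
      \State $z_u\gets\textsc{Decode}(s-1,\mm_u,\Omega\eta)$
    \Else
      \State $z_u\gets$ the vector supported on the leaf $u$ with value $\mm_u([0],\dots,[0])$
    \EndIf
    \If{$\|\mm_u-\W^{s+1}z_u\|_\infty\le\Omega^2\Gamma_{s-1}\eta$}
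      \State $z\gets z+z_u$, $U\gets U\setminus\{u\}$
    \EndIf
  \EndFor
  \State $\eta\gets\Omega^4\Gamma_{s-1}\eta$
\EndFor
\State \Return the $K^s$ largest entries of $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Decode} guarantee]\label{lem:decode}
Let $-1\le s\le R$. Suppose that $\|y\|_0\le K^s$ and $\|\mm-\W^{s+2}y\|_\infty\le\eta$. Then \textsc{Decode}$(s,\mm,\eta)$ returns a vector within $\ell_1$ distance $\Gamma_s\eta$ of $y$. This holds even if, in all calls, the entries of $\mm_u$ and the tested norms are computed with additive error up to the initial value of $\eta$.
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=-1$ the hypothesis forces $y=0$. For $s\ge0$ we show that before each iteration, and after the last one,
\begin{equation}\label{eq:invariant}
|U|\le K\qquad\text{and}\qquad\|y-y_U-z\|_1\le\eta
\end{equation}
hold for the current value of $\eta$. This is true initially. Suppose it is true before iteration $l$, and write $\Gamma=\Gamma_{s-1}$. Passing to children leaves $y_U$ unchanged and gives $|U|\le2K$. By~\eqref{eq:split}, and allowing for rounding,
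\begin{equation}\label{eq:mu}
\|\mm_u-\W^{s+1}y_u\|_\infty\le\Lambda(1+\Lambda^{s+2})\eta+\eta\le\Omega\eta\qquad\text{for all }u\in U.
\end{equation}

\emph{Light nodes pass the test.} Call $u$ \emph{light} if $l=L$ or $\|y_u\|_0\le K^{s-1}$. For light $u$ we have $\|y_u-z_u\|_1\le\Gamma\Omega\eta$. This follows from~\eqref{eq:mu} directly if $l=L$, and from~\eqref{eq:mu} and induction otherwise. The tested norm is then at most $\Omega\eta+\Lambda^{s+1}\Gamma\Omega\eta\le\frac12\Omega^2\Gamma\eta$, so $u$ is removed. Fewer than $K$ nodes are not light, which gives the first half of~\eqref{eq:invariant}.

\emph{Nodes that pass are correct.} Let $u$ be any node that passes, light or not. Whatever the recursive call does, $z_u$ has at most $K^s$ nonzero entries. Hence $y_u-z_u$ is $K^{s+1}$-sparse. By the test and~\eqref{eq:mu}, $\|\W^{s+1}(y_u-z_u)\|_\infty\le2\Omega^2\Gamma\eta$, and Lemma~\ref{lem:zero} gives $\|y_u-z_u\|_1\le2\Omega^3\Gamma\eta$. At most $2K$ nodes pass. So after the iteration
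\[
\|y-y_U-z\|_1\le\eta+4K\Omega^3\Gamma\eta\le\Omega^4\Gamma\eta,
\]
which is the new value of $\eta$.

In the last iteration all nodes are light, so $U$ ends up empty and $\|y-z\|_1$ is at most $(\Omega^4\Gamma)^L$ times the initial $\eta$. The output is a $K^s$-sparse vector closest to $z$, so its error is at most twice this.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:exact}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil k^{1/R}\rceil$, so that $k\le K^R\le2^Rk$. Let $y=\wh x/N$ and $\eta=2^{-b}/(N\Gamma_R)$. The algorithm constructs $\W$, computes an array $\mm$ within $\eta$ of $\W^{R+2}y$, and outputs $N\cdot\textsc{Decode}(R,\mm,\eta/2)$ truncated to its $k$ largest entries. We compute $\mm$ with one extra bit, so that its error is at most $\eta/2$. By Lemma~\ref{lem:decode} the error before truncation is at most $2^{-b-1}$, and truncation at most doubles it.

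\emph{Samples.} We read the array $(x_{t_1+\dots+t_{R+2}})$, indexed by $t_1,\dots,t_{R+2}\in\supp\W$. Applying the $(R+2)$nd Kronecker power of the matrix $(w_t)_{w,t}$ to it gives $\W^{R+2}y$. By Lemma~\ref{lem:universal} and Yates' algorithm, the numbers of samples and of operations are both at most $K^{(\sigma+O(\delta))(R+3)}L^{O(R)}$. The positions depend only on $n,d,k$. Errors in the samples grow by a factor of at most $\Omega$.

\emph{Precision.} Consider any call, whether or not its input comes from a sparse vector, and suppose that $\|\mm\|_\infty,\eta\le M$. We claim that all arrays in the call have entries at most $\Gamma_sM$, and that its output has $\ell_1$ norm at most $\Gamma_sM$. Indeed, if $\|\mm\|_\infty,\|z\|_1,\eta\le M'$ before an iteration, then $\|\mm_u\|_\infty\le\Omega M'$, and by induction $\|z_u\|_1\le\Gamma_{s-1}\Omega M'$. So the bound $\Omega^4\Gamma_{s-1}M'$ holds during and after the iteration, which proves the claim. Consequently, fixed-point numbers with
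\[
B=O(b+L+\log\Gamma_R)\le O(b)+L^{O(R)}\poly(K)
\]
bits give the accuracy that Lemma~\ref{lem:decode} requires.

\emph{Running time.} There are at most $(2KL)^{R-s}$ calls with parameter $s$. In such a call $z$ has at most $2LK^{s+1}$ nonzero entries, so it is a sum of $L$ vectors that are $K^{s+2}$-sparse. The call therefore uses Lemma~\ref{lem:eval} $\poly(K,L)$ times, with parameter at most $s+2$. Its other work takes $(|\W|^{s+2}+K^{s+2})\poly(K,L,B)$ bit operations. Since $\tau\ge1$, the total, including the computation of $\mm$, is at most
\[
K^{(\max(\sigma,\tau)+O(\delta))R}\,(RL\log B)^{O(R)}\poly(K,B).
\]

Substituting the bound on $B$ gives $K^{(\max(\sigma,\tau)+O(\delta))R+C'}$ times a polynomial in $b$ and $L$. The polynomial depends on $R$, but the constant $C'$ does not. Choose $\delta$ so that the $O(\delta)$ terms are at most $\epsilon/2$, and then choose a constant $R\ge2(C'+6+2\epsilon)/\epsilon$. This gives both the time bound and the sample bound.
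\end{proof}

Theorem~\ref{thm:informal} follows from the first row of the table in Section~\ref{sec:overview}, with $\epsilon=10^{-4}$. For Gaussian integer coefficients, take $b\ge2$ and round the output.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\phi=0$, so that $\sigma=1$. For (a), compute $\mm=\W^{R+2}y$ exactly and run \textsc{Decode}$(R,\mm,0)$, using Lemma~\ref{lem:evalexact}(a) for all evaluations. The proof of Lemma~\ref{lem:decode} shows that $z=y$ at the end of every call whose hypothesis holds. So the last line may keep any $K^s$ nonzero entries, and only zero tests are needed. The count of operations is the one above, without the factors involving $B$ and with $\tau=\omega(1/2,1,1/2)$. By~\eqref{eq:rect}, this is at most $25/16$.

For (b), run the algorithm of Theorem~\ref{thm:main} with Lemma~\ref{lem:evalexact}(b) in place of Lemma~\ref{lem:eval}. Each sample is rounded to $B$ bits by $O(B)$ comparisons. The same count applies with $\tau$ replaced by $1$.
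\end{proof}

\appendix

\section{Proofs omitted from Section~\ref{sec:filters}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
The case $h=0$ is trivial. Let $h\ge1$, $M=4^h$ and $D=\binom{2h}h$, so that $M/(2h+1)\le D\le M$. Choose $a_1,\dots,a_h$ independently and uniformly from $\{0,\dots,M-1\}$. Two distinct exponent vectors $e,e'$ give the same sum $\sum_ie_ia_i$ with probability at most $1/M$. So for some choice there are at most $D+D^2/M\le2D$ ordered pairs $(e,e')$ with $|e|,|e'|\le h$ and equal sums. By Cauchy--Schwarz, the set $A\subseteq[0,hM]$ of these sums has at least $D/2$ elements.

Every integer in $[0,M)$ lies in exactly $|A|$ of the $(h+1)M$ translates $t+A$ with $-hM\le t<M$. Hence some translate covers at least a $1/((h+1)(4h+2))$ fraction of any given subset of $[0,M)$. Choosing greedily, $O(h^3)$ translates cover $[0,M)$. For each chosen $t$, take the piece with generators $Z^{a_i}$ and monomials $Z^{t+Ma}$, $0\le a<2^g$. These pieces contain $1,Z,\dots,Z^{2^j-1}$. Discard all other members and all repetitions.
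\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
We compose polynomial evaluation (cf.~\cite{AGHP92}) with a random Hankel matrix. Let $\gamma_1,\dots,\gamma_L$ generate $H$, padding with zeros if needed. The field $\F_{2^{r'}}$ can be constructed by exhaustive search. A seed consists of an element $\zeta\in\F_{2^{r'}}$ and an $r\times r'$ Hankel matrix $M_2$ with entries in $\{0,\dots,Q-1\}$. Let $M_1$ be the $r'\times L$ zero-one matrix of the $\F_2$-linear map $a\mapsto\sum_ia_i\zeta^{i-1}$. Put $v_i=\sum_{i'}(M_2M_1)_{ii'}\gamma_{i'}$, with the matrix product taken over $\Z$.

Let $\psi$ have order $q\ge Q$. Then $q$ is a power of two, so $Q$ divides $q$. Write $\psi(\gamma_{i'})=e^{2\pi\sqrt{-1}\,a_{i'}/q}$, where some $a_{i'}$ is odd. If $\psi(v_i)=1$, then $(M_2M_1a)_i\equiv0\pmod Q$.

A nonzero polynomial of degree less than $L$ has fewer than $L$ roots. So, except with probability $L2^{-r'}$, the vector $a'=M_1a$ has an odd entry. In that case the linear map from the $r+r'-1$ free entries of $M_2$ to $M_2a'$ is in echelon form with full rank modulo $2$, and is therefore onto modulo $Q$. Thus $M_2a'$ is uniform in $\Z_Q^r$, and its first $i$ entries vanish with probability $Q^{-i}$.
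\end{proof}

\end{document}
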